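# A PROJECTION PROOF OF THE FINITE-QUERY BOUND FOR LOCAL SYMMETRY RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local symmetry directions of a hybrid simulator can be estimated as the bottom eigenspace of a Gram matrix built from paired queries. The main guarantee for this estimator rests on the matrix Bernstein inequality. With the constants required, that inequality is ordinarily derived from Lieb's concavity theorem or the Golden–Thompson inequality. We prove the guarantee without either. In an expected product of independent random matrices, averaging projections can be moved inward to the first and last occurrence of each matrix. The product then obeys the same bound as a product of scalars, and the scalar Bernstein calculation applies. The resulting proof is self-contained, keeps the original assumptions and recovers every conclusion with no loss in any constant.

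## 1 INTRODUCTION

Contact can break some symmetries of a control problem and preserve others. Anonymous (2026), called the source paper below, estimates the preserved directions by differencing simulator outputs, averaging the resulting Gram matrices and thresholding the spectrum. It labels no statement a theorem. We take its main theorem to be its most extensive result, Proposition 2 (conditional finite-query Gram error), which controls the Gram matrix, the recovered subspace and the selected rank.

Most of that result follows from Taylor's formula, the triangle inequality and elementary spectral perturbation. The difficult part is the sampling error, for which the source paper cites the matrix Bernstein inequality. The obstacle there is noncommutativity. For independent scalars, $\mathbb E[X_1X_2X_1X_2]$ is a product of two second moments. For matrices, equal factors cannot be brought together.

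We leave the matrices in place and move the expectations. Averaging over $X_i$ is an orthogonal projection that commutes with multiplication by every other $X_j$. It can therefore be placed beside the first and the last occurrence of $X_i$. Each of these two occurrences then contributes a standard deviation, and every other occurrence contributes the uniform bound. This is the estimate used in the scalar proof.

The contributions are: (i) a bound on expected matrix products, proved by this one observation; and (ii) a complete proof of the main theorem in which no concentration, trace or perturbation inequality is imported.

## 2 RELATED WORK

Matrix Laplace transform bounds originate with Ahlswede & Winter (2002), who separate the summands using the Golden–Thompson inequality. Gross (2011) and Recht (2011) derive Bernstein bounds in this way. Recht's version suffices for the source paper and is the simplest earlier route to its constants that we know. Tropp (2012), whom the source paper cites, uses Lieb's concavity theorem, as does the recent survey of Tropp (2026). Proofs that avoid both tools use exchangeable pairs (Mackey et al., 2014) or symmetrization (Tropp, 2016), but they give larger leading constants.

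Comparing matrix moments with scalar moments term by term is also an established idea. Buchholz (2001) does so for the pairings in the noncommutative Khintchine inequality. The statement closest to ours is due to Boedihardjo (2015), who dominates moments of positive semidefinite sums by scalar moments using the Schatten–Hölder and Araki–Lieb–Thirring inequalities. Brailovskaya & van Handel (2024) prove a general trace inequality for mixed products. Our bound treats centered summands and uses only submultiplicativity of the operator norm.

The closest method is that of Bandeira et al. (2026), who study Gaussian matrix series as multiplication operators split into creation and annihilation parts. They also announce operator-theoretic Bernstein inequalities as forthcoming work. The operators $X_i\Pi_i$ and $\Pi_iX_i$ below are analogous parts, familiar from free probability (Ricard & Xu, 2006). We claim no novelty for that viewpoint, but we know of no earlier proof of matrix Bernstein by the direct argument given here. The scalar Bernstein calculation (Boucheron et al., 2013) and the perturbation bounds of Weyl and of Davis & Kahan (1970) are classical. The three-term error decomposition is the source paper's.

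## 3 METHOD

### 3.1 Finite-query Gram estimator

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and eigenvalues are listed in increasing order. Fix a state–mode–action tuple $z$ and a neighborhood $\mathcal N\subseteq\{z':\mathrm d_{sa}(z',z)\le r\}$, where $\mathrm d_{sa}$ is the state–action distance.

Each $z'\in\mathcal N$ has a simulator response $\psi_{z'}$, which maps the ball of radius $\epsilon_0$ in $\mathbb R^d$ to $\mathbb R^p$, and an output generator $B_{z'}\in\mathbb R^{p\times d}$. Hats denote their numerical evaluations. For $0<\epsilon\le\epsilon_0$, the defect matrix and its estimate are

$$
E(z')=D\psi_{z'}(0)-B_{z'},\qquad
\widehat E(z')e_j=\frac{\widehat\psi_{z'}(\epsilon e_j)-\widehat\psi_{z'}(-\epsilon e_j)}{2\epsilon}-\widehat B_{z'}e_j .
$$

Given a fixed weight $W\succeq0$ and samples $Z_1,\dots,Z_m$, set

$$
G(z')=E(z')^\top WE(z'),\qquad
\widehat H=\frac1m\sum_{i=1}^m\widehat E(Z_i)^\top W\widehat E(Z_i).
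$$

For the algebra metric $M\succ0$, the whitened target and estimate are

$$
A=M^{-1/2}G(z)M^{-1/2},\qquad \widehat A=M^{-1/2}\widehat HM^{-1/2}.
$$

The following hypotheses restate Assumptions A.1–A.3 of the source paper.

**Assumption 1 (Common chart).** *On $\mathcal N$, all queries of radius at most $\epsilon_0$ are valid and share one event signature and one tangent chart, also under numerical error. In particular, the maps above are defined.*

**Assumption 2 (Smoothness and accuracy).** *For all $z'\in\mathcal N$ and all $j$, the curve $t\mapsto\psi_{z'}(te_j)$ is $C^3$ on $[-\epsilon_0,\epsilon_0]$, with third derivative of norm at most $L_3$. Moreover, $\|\widehat\psi_{z'}-\psi_{z'}\|\le\eta_\psi$ on the ball, $\|\widehat B_{z'}-B_{z'}\|\le\eta_B$ and $\|E(z')\|\le B_E$.*

**Assumption 3 (Regularity and sampling).** *For some $0<\beta\le1$, $\|G(z')-G(z)\|\le L_G\,\mathrm d_{sa}(z',z)^\beta$ on $\mathcal N$. The $Z_i$ are independent draws from one distribution on $\mathcal N$. The matrices $X_i=G(Z_i)-\mathbb E\,G(Z_i)$ satisfy $\|X_i\|\le R_G$ and $\|\mathbb EX_i^2\|\le\nu_G^2$.*

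### 3.2 Expected products and sampling error

In this subsection, $X_1,\dots,X_m$ are any independent symmetric $d\times d$ random matrices with

$$
\mathbb EX_i=0,\qquad\|X_i\|\le R,\qquad\|\mathbb EX_i^2\|\le\nu^2 .
$$

Define $a_0=1$, $a_1=0$ and $a_k=\nu^2R^{k-2}$ for $k\ge2$. These are the usual moment bounds for a centered scalar.

**Lemma 1 (Expected products).** *If each index $i$ occurs $k_i$ times among $i_1,\dots,i_n$, then*

$$
\big\|\mathbb E[X_{i_1}\cdots X_{i_n}]\big\|\le a_{k_1}\cdots a_{k_m}. \tag{1}
$$

One example shows the mechanism. Let $\Pi_i$ average over $X_i$, and let $u,v$ be constant unit vectors. In the $L^2$ inner product,

$$
\langle u,\,X_1X_2X_1X_2X_1v\rangle
=\langle u,\,(\Pi_1X_1)(\Pi_2X_2)\,X_1\,(X_2\Pi_2)(X_1\Pi_1)v\rangle .
$$

Each factor in parentheses has norm at most $\nu$, which gives the bound $\nu^4R=a_3a_2$.

The right side of (1) does not depend on the order of the factors. The exponential series can therefore be summed as it is for scalars.

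**Lemma 2 (Sampling error).** *For $\ell>0$, with probability at least $1-2de^{-\ell}$,*

$$
\Big\|\frac1m\sum_{i=1}^mX_i\Big\|\le\sqrt{\frac{2\nu^2\ell}{m}}+\frac{R\ell}{3m}. \tag{2}
$$

### 3.3 Gram, rank and subspace recovery

**Theorem 1 (Finite-query recovery).** *Suppose Assumptions 1–3 hold. Fix $\delta_{\rm p}\in(0,1)$, put $\ell=\log(2d/\delta_{\rm p})$ and define*

$$
\delta_E=\sqrt d\Big(\frac{L_3}{6}\epsilon^2+\frac{\eta_\psi}{\epsilon}+\eta_B\Big),
$$

$$
\delta_H=\|M^{-1}\|\Bigg[(2B_E+\delta_E)\|W\|\delta_E+L_Gr^\beta+\sqrt{\frac{2\nu_G^2\ell}{m}}+\frac{R_G\ell}{3m}\Bigg]. \tag{3}
$$

*(a) For every $z'\in\mathcal N$, $\|\widehat E(z')-E(z')\|\le\delta_E$. If $\eta_\psi,\eta_B\le\eta$, then*

$$
\delta_E\le\frac{\sqrt d\,L_3}{6}\,\epsilon^2+\sqrt d\,(1+\epsilon_0)\frac{\eta}{\epsilon}.
$$

*(b) With probability at least $1-\delta_{\rm p}$, $\|\widehat A-A\|\le\delta_H$.*

*On the event in (b), the following also hold, where $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $A$.*

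*(c) If $\min_i|\lambda_i-\tau|>\delta_H$, then $A$ and $\widehat A$ have equally many eigenvalues at most $\tau$.*

*(d) If $0<k<d$ and $\Delta=\lambda_{k+1}-\lambda_k>\delta_H$, then the bottom-$k$ eigenspace $\mathcal D$ of $A$ and any bottom-$k$ eigenspace $\widehat{\mathcal D}$ of $\widehat A$ satisfy*

$$
\|\sin\Theta(\widehat{\mathcal D},\mathcal D)\|\le\frac{\delta_H}{\Delta-\delta_H}.
$$

Proposition 2 of the source paper is this statement with $2R_G\ell/(3m)$ as the last term of (3). Enlarging $\delta_H$ only weakens (b)–(d), so Theorem 1 implies it in full. The smaller constant is not new, since the known matrix exponential-moment bounds also give it. Appendix A contains all proofs.

## 4 COMPARISON OF PROOFS

We compare complete arguments, counting the proofs of any cited inequalities. The deterministic steps are common to all routes, so Table 1 lists what each needs for the sampling term.

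Table 1: **Routes to the sampling bound.**

| Route | Treatment of noncommutativity | Reaches the source constants |
|---|---|---|
| Tropp (2012), used by the source paper | Lieb's concavity theorem, operator monotonicity of the logarithm, monotonicity of the trace exponential | Yes |
| Ahlswede & Winter (2002), Recht (2011) | Golden–Thompson inequality, applied once per summand | Yes |
| Mackey et al. (2014) | Exchangeable pairs, a mean value trace inequality, a differential inequality | No |
| Tropp (2016) | Symmetrization and a matrix Khintchine inequality | No |
| Lemma 1 | Moving two projections per index | Yes |

The Golden–Thompson route is the nearest competitor. The usual proof of that inequality first establishes a Hölder-type bound for traces of products. It iterates this bound to obtain $\operatorname{tr}(UV)^{2^n}\le\operatorname{tr}(U^{2^n}V^{2^n})$ for positive definite $U,V$, and then takes a limit with the Lie product formula. A further induction removes the random summands one at a time. Lemma 1 and the multinomial theorem replace all four stages. The remaining steps, a geometric series and Markov's inequality, occur in both proofs.

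## 5 DISCUSSION AND CONCLUSION

The finite-query guarantee needs no inequality between matrix exponentials. Independence supplies commuting projections, and these reduce the sampling error to a scalar calculation. Our simplification lies in this step. The other steps are standard and are written out so that the whole proof can be checked.

The argument uses the independence assumed in the source paper and does not cover martingales. For summands with different laws, its natural variance parameter is $\sum_i\|\mathbb EX_i^2\|$, which can exceed the parameter $\|\sum_i\mathbb EX_i^2\|$ of Tropp (2012). The two are equal under Assumption 3, so nothing is lost for Theorem 1.

## A PROOFS AND ADDITIONAL DETAILS

### A.1 Proof of Lemma 1

*Proof.* Consider the square-integrable $\mathbb R^d$-valued functions of $(X_1,\dots,X_m)$, with inner product $\langle f,g\rangle=\mathbb E[f^\top g]$. Multiplication by $X_i$ is a self-adjoint operator of norm at most $R$. Let $\Pi_i$ integrate out the $i$th variable. By independence, $\Pi_i$ is an orthogonal projection that commutes with $X_j$ and $\Pi_j$ for $j\ne i$.

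Any $g=\Pi_if$ is independent of $X_i$. Hence $\Pi_iX_ig=(\mathbb EX_i)g=0$ and

$$
\langle X_ig,X_ig\rangle=\mathbb E\big[g^\top(\mathbb EX_i^2)\,g\big]\le\nu^2\langle g,g\rangle\le\nu^2\langle f,f\rangle .
$$

Since $\Pi_iX_i$ is the adjoint of $X_i\Pi_i$, we have

$$
\Pi_iX_i\Pi_i=0,\qquad\|\Pi_iX_i\|=\|X_i\Pi_i\|\le\nu. \tag{4}
$$

For constant unit vectors $u,v$,

$$
u^\top\mathbb E[X_{i_1}\cdots X_{i_n}]\,v=\langle u,\,X_{i_1}\cdots X_{i_n}v\rangle .
$$

For each index $i$ that occurs, write $u=\Pi_iu$ and $v=\Pi_iv$, and move both projections inward past the factors with other indices. This attaches $\Pi_i$ to the left of the first $X_i$ and to the right of the last $X_i$, without changing the inner product.

If some $k_i=1$, the product now contains $\Pi_iX_i\Pi_i=0$. Otherwise, by (4), each occurring index contributes two factors of norm at most $\nu$ and $k_i-2$ factors of norm at most $R$. Multiplying these norms proves (1). □

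### A.2 Proof of Lemma 2

*Proof.* If $\nu=0$, every $X_i$ vanishes almost surely, so assume $\nu>0$. Let $S=\sum_iX_i$, and take $\theta>0$ with $R\theta<3$. Expand $e^{\pm\theta S}$ into products of the $X_i$. The norms of the terms sum to at most $e^{\theta mR}$, so expectations may be taken term by term.

There are $n!/(k_1!\cdots k_m!)$ products of length $n$ with multiplicities $k_1,\dots,k_m$. Lemma 1 gives

$$
\|\mathbb Ee^{\pm\theta S}\|
\le\sum_{k_1,\dots,k_m\ge0}\ \prod_{i=1}^m\frac{a_{k_i}\theta^{k_i}}{k_i!}
=\Big(1+\sum_{k\ge2}\frac{\nu^2R^{k-2}\theta^k}{k!}\Big)^m
\le e^{mh},\qquad h=\frac{\nu^2\theta^2}{2(1-R\theta/3)}.
$$

The last step uses $k!\ge2\cdot3^{k-2}$ and $1+h\le e^h$.

One of $\pm\|S\|$ is an eigenvalue of $S$, so

$$
\mathbb Ee^{\theta\|S\|}\le\operatorname{tr}\mathbb Ee^{\theta S}+\operatorname{tr}\mathbb Ee^{-\theta S}\le2d\,e^{mh}.
$$

By Markov's inequality, $\theta\|S\|\le mh+\ell$ with probability at least $1-2de^{-\ell}$. Choose $1/\theta=R/3+s$ with $s=\nu\sqrt{m/(2\ell)}$. On that event,

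$$
\frac{\|S\|}{m}\le\frac{\nu^2}{2s}+\frac{s\ell}{m}+\frac{R\ell}{3m}
=\sqrt{\frac{2\nu^2\ell}{m}}+\frac{R\ell}{3m}. \qquad\square
$$

### A.3 Proof of Theorem 1

*Proof.* **(a) Query error.** Put $g(t)=\psi_{z'}(te_j)$. Taylor's formula with integral remainder gives

$$
\big\|g(\pm\epsilon)-g(0)\mp\epsilon g'(0)-\tfrac12\epsilon^2g''(0)\big\|\le L_3\epsilon^3/6 .
$$

The centered difference quotient is therefore within $L_3\epsilon^2/6$ of $g'(0)$. Numerical evaluation adds at most $\eta_\psi/\epsilon+\eta_B$ to the column error. Thus each column of $\widehat E-E$ has norm at most $\delta_E/\sqrt d$, and $\|\widehat E-E\|\le\|\widehat E-E\|_F\le\delta_E$. For the second claim, use $\eta_B\le\eta\le\epsilon_0\eta/\epsilon$.

**(b) Gram error.** At any point of $\mathcal N$, write $D=\widehat E-E$. By (a),

$$
\|\widehat E^\top W\widehat E-E^\top WE\|=\|D^\top W\widehat E+E^\top WD\|\le(2B_E+\delta_E)\|W\|\delta_E. \tag{5}
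$$

Now decompose

$$
\widehat H-G(z)=\frac1m\sum_i\big[\widehat E(Z_i)^\top W\widehat E(Z_i)-G(Z_i)\big]+\mathbb E\big[G(Z_1)-G(z)\big]+\frac1m\sum_iX_i .
$$

The first term is bounded by (5), and the second by $L_Gr^\beta$. Lemma 2, with $R=R_G$ and $\nu=\nu_G$, bounds the third with probability at least $1-2de^{-\ell}=1-\delta_{\rm p}$. Multiplying on both sides by $M^{-1/2}$ increases the norm by a factor of at most $\|M^{-1/2}\|^2=\|M^{-1}\|$. This gives (3).

**(c) Rank.** Let $\widehat\lambda_i$ be the eigenvalues of $\widehat A$. By a dimension count, the span of the first $i$ eigenvectors of $A$ and the span of the last $d-i+1$ eigenvectors of $\widehat A$ share a unit vector $x$. Hence

$$
\widehat\lambda_i\le x^\top\widehat Ax\le x^\top Ax+\delta_H\le\lambda_i+\delta_H. \tag{6}
$$

Exchanging the two matrices gives $|\widehat\lambda_i-\lambda_i|\le\delta_H$. Under the stated margin, $\widehat\lambda_i$ and $\lambda_i$ lie on the same side of $\tau$.

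**(d) Subspace.** Let $Q$ and $\widehat P$ be the orthogonal projectors onto $\mathcal D^\perp$ and $\widehat{\mathcal D}$. The largest principal sine is $\sigma=\|Q\widehat P\|$, and we may assume $\sigma>0$. Take unit singular vectors with $Q\widehat Py=\sigma x$ and $\widehat PQx=\sigma y$. Then $x\in\mathcal D^\perp$ and $y\in\widehat{\mathcal D}$, so $Qy=\sigma x$ and $\widehat Px=\sigma y$.

Since $Ax\in\mathcal D^\perp$ and $\widehat Ay\in\widehat{\mathcal D}$,

$$
x^\top Ay=(Ax)^\top Qy=\sigma\,x^\top Ax\ge\sigma\lambda_{k+1},\qquad
x^\top\widehat Ay=(\widehat Px)^\top\widehat Ay=\sigma\,y^\top\widehat Ay\le\sigma\widehat\lambda_k .
$$

Subtracting and using (6) gives $\delta_H\ge x^\top(A-\widehat A)y\ge\sigma(\Delta-\delta_H)$. □

### A.4 The source paper's deterministic statements

Theorem 1 does not rely on the three statements in the source paper's main text. For completeness, they follow as well.

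**Directional reconstruction (its Proposition 1).** Suppose $U$ has full row rank and $\widehat E=(EU+N)U^\dagger$. Then $D=\widehat E-E=NU^\dagger$, and the identity in (5) with $W=I$ gives $\|\widehat E^\top\widehat E-E^\top E\|\le(2\|E\|+\|D\|)\|D\|$.

**Subspace recovery (its Lemma 1).** The proofs of (6) and (d) use only symmetry and $\|\widehat A-A\|\le\delta_H$. They therefore give the bound $\delta/(\Delta-\delta)$ for any symmetric perturbation of norm at most $\delta<\Delta$.

**Pivot stability (its Corollary 1).** Let $P=vv^\top$ and $\widehat P=ww^\top$ for unit vectors in $\mathbb R^3$, indexed from zero, with $v_2^2,w_2^2\ge\alpha>0$. For reference length $L$, the pivot is $c(P)=L(-v_1,v_0)/v_2$. Up to sign and order, the entries of $v_2w_2\,(c(\widehat P)-c(P))/L$ are two entries of $v\times w$. Since $\|\widehat P-P\|_F^2=2-2(v^\top w)^2=2\|v\times w\|^2$,

$$
\|c(\widehat P)-c(P)\|\le\frac L\alpha\|v\times w\|=\frac{L}{\sqrt2\,\alpha}\|\widehat P-P\|_F .
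$$

This implies the source paper's bound, whose constant is $\sqrt2L(\alpha^{-1}+\alpha^{-2})$.
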